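# Limits of Local Reductions for the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the maximum stable set (MSS) problem combine branching with a growing collection of reductions. This paper proves an unconditional exponential lower bound that applies to all local reductions at once. For every sufficiently large fixed $d$ there are constants $\omega,\varepsilon>0$ such that the following holds for almost every $d$-regular graph on $n$ nodes. An algorithm may repeatedly select up to $\omega n$ nodes and rewrite or branch on them in any way that exactly preserves the optimal value for every choice of nodes outside the selection. It may create nodes and any number of edges, provided that no graph exceeds $(1+\varepsilon)n$ nodes, and it may prune with the Lovász theta number. Every such algorithm generates more than $2^{\varepsilon n}$ nonisomorphic graphs. The steps need not decrease any measure of size, and they need not be efficiently computable.

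*Key words:* Maximum stable set; reductions; probing; lower bounds; random regular graphs

## 1. Introduction

A set of nodes in a graph $G$ is *stable* if no edge joins two of its members, and $\alpha(G)$ denotes the size of a maximum stable set (MSS). A *reduction* replaces $G$ by another graph whose stability number differs from $\alpha(G)$ by a known amount. Reductions are central both to algorithms with good time bounds [19,22] and to practical solvers [1].

The supply of reductions has grown steadily. Sewell, Jacobson, and Kaul [20] organized the classical ones into inclusion, exclusion, and contraction reductions. They then showed that *probing*, which tentatively fixes a node and records the consequences, generates new reductions from old ones. Reduction rules [9] and branching rules [12] can also be found by computer search. Gellner et al. [13] and Figiel et al. [10] obtained smaller graphs by alternating reductions with transformations that enlarge the graph. It is natural to ask whether stronger and stronger rules of this kind can bring the base of the exponential running time arbitrarily close to one.

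The Exponential Time Hypothesis predicts that they cannot, and Fellows et al. [9] used it to limit the degrees that reductions can eliminate. Unconditional bounds are known for particular proof systems. Chvátal [7] proved an exponential bound for recursive proofs on sparse random graphs. Beame, Impagliazzo, and Sabharwal [5] proved one for resolution, and Atserias et al. [3] treated regular resolution for the clique problem. These systems reason about the nodes of the input graph. A reduction, in contrast, may create nodes, and later reductions may rewrite those nodes again. After many steps, the current graph need not bear any evident relation to the input. We know of no earlier published unconditional bound that permits arbitrary rewriting of this kind.

The purpose of this paper is to prove such a bound for random regular graphs of large constant degree. There are three restrictions:

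- Each step is exact.
- Each step rewrites at most a small constant fraction of the nodes.
- The number of nodes never exceeds that of the input by more than a small constant fraction.

Within these limits the steps are arbitrary. One branch may contain exponentially many steps and may rewrite every node many times. The exponent that we obtain is very small, but it does not depend on the rules.

We define the model and state the results (Section 2), collect properties of random regular graphs (Section 3), show how to follow a subproblem through a search tree (Section 4), and prove that this subproblem must contain almost all of the input graph (Section 5). The complement of an MSS is a minimum node cover, so the results also apply to the node cover problem.

## 2. Search Trees with Local Reductions

All graphs are simple and unweighted. For a set of nodes $X$, let $N[X]$ consist of $X$ and all its neighbors, and let $N(X)=N[X]\setminus X$. A *subproblem* is a pair $(H,c)$, where $H$ is a graph and $c$ is an integer. Its value is $c+\alpha(H)$.

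A *step* selects a *window* $U\subseteq V(H)$ and produces one or more children $(H_i,c_i)$. The graph $H_i$ consists of an induced subgraph of $H-U$, a set $U_i$ of new nodes, and arbitrary edges incident to $U_i$. The only requirement is that for every $X\subseteq V(H)\setminus U$,

$$c+\alpha\big(H[U\setminus N_H(X)]\big)=\max_{i:\,X\subseteq V(H_i)}\Big\{c_i+\alpha\big(H_i[U_i\setminus N_{H_i}(X)]\big)\Big\}.\tag{1}$$

Thus the best completion of $X$ has the same value before and after the step. The set $X$ need not be stable, so the correctness of a step may depend only on edges that meet its window. Maximizing over stable $X$ shows that the value of a subproblem is the largest value of its children.

Branching into $(H-v,c)$ and $(H-N[v],c+1)$ is a step with window $\{v\}$. The following reductions, all discussed in [20], are steps with one child.

| Reduction | Window |
|---|---|
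| Deleting a node $u$ dominated by $v$ | $\{u,v\}$ |
| Including a simplicial node $v$, contracting a node $v$ of degree two, or struction [8] at $v$ | $N[v]$ |
| Surplus, Nemhauser–Trotter, or contraction reduction for a stable set $S$ | $N[S]$ |
| Projecting a maximal clique $K$ with $\alpha(H[N(K)])\le2$ | $N[K]$ |

A probe, followed by closing and reducing the bigraph and returning to a graph as in [20], is justified by exchanges among the nodes that it examines or changes. Those nodes and their neighbors form its window. A node of integer weight $b$ is represented by $b$ nonadjacent nodes with the same neighbors, so the size of a weighted graph is its total weight. The inverse of a step with one child is also a step. Projections that create hyperedges are outside the model.

A *search tree* for $G$ is a finite rooted tree of subproblems with root $(G,0)$, in which the children of each nonleaf are produced by one step. If $G$ has $n$ nodes, the tree is *$(\omega,\varepsilon)$-local* if every window has at most $\omega n$ nodes and every graph has at most $(1+\varepsilon)n$ nodes. The phrase *almost every* refers to uniformly random $d$-regular graphs, with $d$ fixed, $dn$ even, and $n\to\infty$.

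**Theorem 1** *For every sufficiently large $d$ there is $\omega>0$ such that for every $\gamma>0$ there is $\varepsilon>0$ with the following property. For almost every $d$-regular graph $G$ on $n$ nodes, every $(\omega,\varepsilon)$-local search tree for $G$ with at most $2^{\varepsilon n}$ nonisomorphic graphs has a leaf $(H,c)$ such that $c\ge-2\gamma n$ and $H$ contains an induced copy of $G-D$ for some set $D$ with $|D|\le\gamma n$.*

The usual stopping rules fail at such a leaf. Let $\vartheta$ denote the Lovász theta number [18], which is at least as strong as the clique cover and fractional clique cover bounds.

**Corollary 2** *For every sufficiently large $d$ there are $\omega,\gamma,\varepsilon>0$ such that the following holds for almost every $d$-regular graph $G$ on $n$ nodes. Suppose that every leaf $(H,c)$ of an $(\omega,\varepsilon)$-local search tree for $G$ satisfies at least one of these conditions.*

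1. *$H$ has fewer than $(1-\gamma)n$ nodes.*
2. *$c+\vartheta(H)\le\alpha(G)+\gamma n$.*
3. *$H$ has a stable set $S$ with $|N[S]|>\omega n$ and surplus $|N(S)|-|S|\le\gamma n$.*
4. *$H$ is the disjoint union of two graphs with more than $\omega n$ nodes each.*

*Then the tree contains more than $2^{\varepsilon n}$ nonisomorphic graphs.*

Condition 1 solves a subproblem for free once it has lost a fixed fraction of its nodes. Condition 2 permits pruning with the optimal value known in advance. Conditions 3 and 4 solve a subproblem for free when a surplus reduction or a split into two parts is too large for a window. Since only nonisomorphic graphs are counted, storing and reusing subproblems as in [19] does not avoid the bound.

## 3. Random Regular Graphs

Throughout the remainder of the paper, let $G=(V,E)$ be $d$-regular with $n$ nodes, where $d$ is sufficiently large. Neighborhoods and distances refer to $G$ unless stated otherwise. Logarithms are natural.

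### 3.1. *Basic Properties*

Both parts of the next proposition are of a familiar kind. For properties like the second, see Goldreich and Wigderson [14].

**Proposition 3** *There is $\lambda=\lambda(d)>0$ such that almost every $G$ has these properties.*

1. *Every set $X$ of at most $\lambda n$ nodes spans at most $1.01|X|$ edges.*
2. *Every isomorphism from an induced subgraph $G-D$ to an induced subgraph of $G$ moves at most $2|D|$ nodes.*

**Proof.** By the pairing model [21], any $t\le dn/4$ given pairs are all edges with probability at most $C_d(2d/n)^t$, where $C_d$ depends only on $d$. Hence some $s$-set violates part 1 with probability at most $C_d\big(e^3d^2(s/n)^{0.01}\big)^s$. For small $\lambda$, the sum over $1\le s\le\lambda n$ tends to zero.

Suppose that an isomorphism $\sigma$ moves $s>2|D|$ nodes. At least $ds/4$ edges of $G-D$ meet these nodes, and at most $s/2$ of them are mapped to themselves. We can therefore choose $3s$ such edges which, together with their images, are $6s$ distinct edges. There are at most $n^{2s}$ choices for the moved nodes and their images, and at most $\binom{sn}{3s}\le n^{3s}$ choices for the edges. The total probability is at most $C_d\sum_{s\ge1}((2d)^6/n)^s$, which tends to zero. ■

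We can now deduce the corollary from the theorem.

**Proof of Corollary 2.** Almost every $G$ has $\alpha(G)\le3n\log d/d$ [6], and all its nontrivial adjacency eigenvalues have absolute value at most $2\sqrt d$ [11]. The expander mixing lemma gives $|N(S)|\ge2|S|$ for every stable set $S$. Also, at least $d|X|/4$ edges leave any set $X$ with $|X|\le n/2$.

Subtract the adjacency matrix from the all-ones matrix and add $2\sqrt d$ times the identity. The result is positive semidefinite and vanishes on edges, so $\vartheta(G)\ge(n-d)/(1+2\sqrt d)$ by [18].

Apply Theorem 1 with $\gamma=\min(\omega/100,1/d)$ and $\varepsilon\le\gamma$. If the tree has at most $2^{\varepsilon n}$ nonisomorphic graphs, consider the resulting leaf. At most $2\gamma n$ of its nodes lie outside the copy of $G-D$. Condition 1 clearly fails. Condition 2 fails because $c+\vartheta(H)\ge\vartheta(G)-3\gamma n$.

A set as in condition 3 would satisfy $|S|>6\gamma n$ and $|N_H(S)|\ge2|S|-5\gamma n$, which is impossible. Under condition 4, one part would contain the copy of a set $X$ with $(\omega-2\gamma)n\le|X|\le n/2$ and $N(X)\subseteq D$. At most $d\gamma n<d|X|/4$ edges would leave $X$, which is also impossible. ■

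From now on $G$ satisfies Proposition 3. We use the constants

$$k=\lfloor d/4\rfloor,\qquad w=\lceil d^{1.02}\rceil,\qquad \xi=\exp(-d^{0.01}),\qquad \varepsilon=\xi^{1/3}\gamma,$$

and assume without loss of generality that $\gamma\le\omega/d^{12}$. A set is called *small* if its size is at most $\omega n$ times a constant depending only on $d$. Finitely many such constants occur, and $\omega$ is chosen so that Proposition 3(1) applies to all of these sets. In particular, small subgraphs are 2-degenerate and 3-colorable. The symbols $O$ and $o$ refer to $d\to\infty$, while $n$ is large in terms of all the constants.

### 3.2. *Closed Sets and Frames*

A neighbor $u$ of $y$ is a *link from $y$ to $X$* if some path of length at most three begins with $y,u$ and ends in $X\setminus\{y\}$. A set $X$ is *closed* if every node outside $X$ has at most two links to $X$.

Every single node is closed, since three links to it would give a subgraph on at most eight nodes with more edges than nodes. Thus two distinct nodes have at most two common neighbors. Proposition 3(1) also shows that the neighbors of a node span at most one edge.

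**Proposition 4** *Suppose $X$ and $A$ are small, $t\ge3$, and every node of $A$ has at least $t$ links to $X\cup A$. Then $|A|\le8|X|/t$.*

**Proof.** We may assume that $t$ is an integer. Take paths for $t$ links from each node of $A$. Their union has $p\le|X|+(2t+1)|A|$ nodes. Nodes of $A$ have degree at least $t$ in this union, and nodes outside $X\cup A$ have degree at least two. Hence it has at least $p+(t-2)|A|/2-|X|$ edges. Comparison with $1.01p$ gives $(0.48t-1.01)|A|\le1.01|X|$. ■

The smallest closed superset $\operatorname{cl}(X)$ is obtained by repeatedly adding a node with at least three links to the current set. Let $\operatorname{hull}(X)$ be the closure of the set of nodes with at least $d/20$ links to $X$. Both operations are monotone. For small $X$, Proposition 4 gives

$$|\operatorname{cl}(X)|\le4|X|,\qquad|\operatorname{hull}(X)|\le640|X|/d.\tag{2}$$

A *base* is a pair $(Z,Z^+)$ such that $N[Z]\subseteq Z^+\subseteq V$ and every node outside $Z$ has at most $d/2$ neighbors in $Z^+$. Given a base, a *frame* on a small closed set $A$ consists of:

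- a stable set $L\subseteq N[A]\setminus Z^+$, whose members are called *tips*;
- for each node of $A\setminus(Z\cup L)$, called a *center*, a set of $k$ adjacent tips, called its *own tips*.

Different centers must have disjoint sets of own tips. We write $W=Z\cup A\cup L$. A frame can be *restricted* to a closed set $A'\subseteq A$ by keeping the tips in $N[A']$. It can also be extended.

**Proposition 5** *A frame on $A$ extends to a frame on any small closed set $A'\supseteq A$, so that all new tips lie outside $N[A]$ and the own tips of new centers are new.*

**Proof.** Proposition 4 with $X=\emptyset$ lets us order $A'\setminus A$ so that each node has at most two links to its predecessors. Consider each node $a$ in turn, skipping it if it is in $Z$ or is already a tip. At least $d/2-4$ neighbors of $a$ lie outside $Z^+$ and are links neither to $A$ nor to the predecessors of $a$. None of them lies in or is adjacent to $A$, the predecessors, or the existing tips. They span at most one edge. Choose $k$ nonadjacent ones as the own tips of $a$. ■

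### 3.3. *Random Pins*

Our route through the search tree will be guided by a random stable set. Mark each node independently with probability $\rho=1/(100d)$. A marked node is *lone* if it has no marked neighbor. A node is *crowded* if more than $d/4$ marked nodes lie within distance two of it. A *pin* is a lone node with no crowded node within distance two.

Let $P$ be the set of pins. Whether a node is a pin depends only on the marks within distance four.

**Proposition 6**

1. *$P$ is stable and $(P,N[P])$ is a base.*
2. *A given set of $w$ nodes contains no pin with probability at most $\xi$.*
3. *Let $\pi$ be a stable set of at most two nodes. Let $M_1,M_2,\dots$ be nonempty subsets of $V\setminus N[\pi]$, each of size at most $w$, with $\sum_j1/|M_j|\le20\log d/d$. With probability at least $\exp(-\log^5d)$, the set $P$ contains $\pi$ and meets every $M_j$. This event depends on at most $d^6$ marks.*

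**Proof.** (1) At most $d/4$ pins lie within distance two of a node $y\notin P$, and each accounts for at most two neighbors of $y$ in $N[P]$.

(2) By Chernoff's bound, a node is crowded with probability at most $e^{-d/2}$. Let $M$ be stable, and let $\Sigma$ count the edges from $M$ to marked nodes outside $M$. It is a sum of independent terms in $[0,d]$ with total mean $\rho d|M|$, so $\mathbb E e^{\Sigma/d}\le e^{2\rho|M|}$. Thus $\Pr[\Sigma\ge|M|/2]\le e^{-0.48|M|/d}$. Exposing the marks on $M$ afterwards gives

$$\Pr[M\text{ contains no lone node}]\le2e^{-|M|/(200d)}.\tag{3}$$

Apply this to a stable subset of size at least $w/3$, and add the probability of a crowded node nearby.

(3) Each $M_j$ has at least $d/(20\log d)$ nodes. There are at most $d^{0.03}$ sets, and their union $M$ has $O(d^{1.05})$ nodes. This proves the last assertion.

We first find a stable set $M^*\subseteq M$ containing a tenth of each $M_j$. Discard the at most $d^{0.6}$ nodes of degree greater than $\sqrt d$ in $G[M]$. Orient the remaining edges with outdegrees at most two. Select nodes independently with probability $1/2$, and keep each selected node that has no selected outneighbor. Each node is kept with probability at least $1/8$, independently of all but $O(\sqrt d)$ others. By Chebyshev's inequality, the total probability of failure is $O(\sum_j\sqrt d/|M_j|)=o(1)$. Fix a successful $M^*$.

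Consider the events that $M_j\cap M^*$ contains a lone node, and that $x$ is lone for $x\in\pi$. All are increasing in the marks on the stable set $M^*\cup\pi$ and decreasing in the other marks. By Harris's inequality [16], the probability of their intersection is at least the product of their probabilities.

Each event has probability at least $\rho/2$. At most $20\log^3d$ sets have $|M_j|<d\log^2d$. By (3), the remaining sets contribute a factor of at least $1/2$. The required probability is therefore at least $\frac12(\rho/2)^{20\log^3d+2}-d^4e^{-d/2}\ge\exp(-\log^5d)$. ■

## 4. Following a Subproblem

Throughout Sections 4 and 5, fix a search tree as in Theorem 1.

A *chart* of a graph $H$ is an isomorphism from some $G-D$ onto an induced subgraph $H-J$. Fix a chart with $|D|$ minimum for each graph in the tree, using the same chart for isomorphic graphs. We identify each node of $V\setminus D$ with its copy in $H$. Since $c+\alpha(H)\le\alpha(G)\le\alpha(H)+|D|$, every subproblem satisfies

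$$c\le|D|,\qquad|J|\le|D|+\varepsilon n.\tag{4}$$

For $z\in J$, let $N_z$ be the set of its neighbors in $V\setminus D$. For a stable set $S$ of $H$, let $F(S)=\bigcup_{z\in S\cap J}N_z$. For $D\subseteq W\subseteq V$, let $H\langle W\rangle$ be the graph $H$ with the copies of $V\setminus W$ deleted.

A child inherits a chart from its parent by discarding the copies that are in the window or are deleted. Let $D^0$ be the set of nodes without a copy in the inherited chart.

The root is *tracked*. A tracked subproblem is *near* if $|D|\le\gamma n$ and *far* otherwise. A child of a near subproblem is tracked if $|D^0|\le10d\omega n$.

For a tracked child, $|D|\le|D^0|$. Composing its inherited chart with the inverse of its fixed chart gives an isomorphism defined on all but at most $|D^0|+|J|$ nodes of $G$. By Proposition 3(2), the two charts agree outside a small set $R\supseteq D\cup D^0$. They therefore define the same graph $H\langle W\rangle$ whenever $W\supseteq R$.

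### 4.1. *An Upper Bound on Stable Sets*

The next proposition says that the nodes of $J$ cannot produce a local gain that is unavailable in $G$, regardless of how many steps have been taken. Its proof alternates extension with a shrinking argument based on Hall's theorem. This idea comes from space lower bounds in proof complexity [2,4].

**Proposition 7** *Let $(H,c)$ be tracked, let $Z\subseteq V$ be small, and let $S\subseteq J\cup(Z\setminus D)$ be stable in $H$. Put $Z^+=D\cup F(S)\cup N[Z]$. If $(Z,Z^+)$ is a base, then $|S|+c\le\alpha(G[Z])$.*

**Proof.** Keep this base fixed. We show that each subproblem on the path from the root, again denoted $(H,c)$, has a frame on a closed set $A\supseteq D$ with $|A|\le16(|D|+|J|+|Z|)$ and

$$\alpha(H\langle W\rangle)+c\le\alpha(G[Z])+|L|.\tag{5}$$

At the end of the path $S\cup L$ is stable, so (5) proves the proposition. At the root take the empty frame.

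Extension preserves (5). Indeed, the added nodes can be covered by edges and single nodes, one for each new tip. To pass to the next subproblem, extend the frame to contain its set $R$. The window now lies in $H\langle W\rangle$, so (1) implies (5) for the child. It remains to shrink the child's frame.

Let $L_1=L\setminus D$, and let $M$ consist of all other nodes of $H\langle W\rangle$. Choose $M_0\subseteq M$ to maximize $|M_0|-|N_H(M_0)\cap L_1|$. By Hall's theorem, $M\setminus M_0$ can be matched into $L_1\setminus N_H(M_0)$. If $M_0$ contains $t$ centers, then

$$kt-|D|\le|N_H(M_0)\cap L_1|\le|M_0|\le t+|J|+|Z|.$$

Let $L_0$ consist of $N_H(M_0)\cap L_1$ and the partners of the nodes of $J\setminus M_0$. The inequality gives $|L_0|\le3(|D|+|J|+|Z|)$. For each tip in $L_0$, choose a node of $A$ equal or adjacent to it. Restrict the frame to the closure $A'$ of these nodes and $D$, obtaining $L'$ and $W'$. The size bound follows from (2).

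Every node of $M\setminus M_0$ in $H\langle W'\rangle$ has its partner in $L'$. For $J$ this holds by construction. A retained center keeps all adjacent tips. Nodes of $Z\setminus D$ have no adjacent tips and so belong to $M_0$.

Given a stable set of $H\langle W'\rangle$, replace its nodes in $M\setminus M_0$ by their partners and add $L\setminus L'$. The result is stable in $H\langle W\rangle$ and has $|L\setminus L'|$ more nodes. Hence (5) holds for the restricted frame. ■

### 4.2. *Surviving Subproblems*

All remaining frames use the base $(P,N[P])$, and $I$ denotes the stable set $P\cup L$. A tracked subproblem *survives* if there are a frame on a closed set $A$ and a stable set $S$ of $H\langle W\rangle$ such that

$$|S|+c\ge|I|,\qquad D\cup F(S)\subseteq A,\qquad|A|\le d^{11}(|D|+\gamma n).\tag{6}$$

We call $S$ a *witness*. The root survives, with $A=\emptyset$ and $S=P$. If the frame is extended and the new tips are added to $S$, the first two conditions remain true.

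Suppose that $D\subseteq A$ and the first condition holds. Let $S$ contain $t$ centers and omit $q$ nodes of $I$, where nodes of $D$ count as omitted. Then $kt\le q\le|J|+t+c$. Together with (4), this gives

$$c\ge-|J|,\qquad t\le q\le2(|J|+|D|).\tag{7}$$

**Proposition 8** *With probability tending to one as $n\to\infty$, every surviving near subproblem that is not a leaf has a surviving tracked child.*

**Proof.** For a graph in the tree, put $h=\lceil5(|D|+\gamma n)\rceil$. Any set of at least $2d^{10}h$ nodes contains $2h$ subsets of size $w$ at pairwise distance greater than eight. By independence and Proposition 6(2), it contains fewer than $h$ pins with probability at most $(4\xi)^h$. Each graph has at most $2^{|J|}\le2^h$ sets of the form $F(S)$. Thus, except with probability at most $2^{\varepsilon n}(8\xi)^{5\gamma n}$, all graphs in the tree and all their stable sets satisfy

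$$|F(S)\cap P|<h\quad\Longrightarrow\quad|F(S)|<2d^{10}h.\tag{8}$$

Assume (8), and take a witness for a near subproblem with window $U$. Extend its frame so that $A$ contains all nodes with copies in $U$. We may take $|A|\le8\omega n$. Apply (1) to

$$X=(S\setminus U)\cup(V\setminus N[A]).$$

No node of $S\cap U$ has a neighbor in $X$. Hence some child contains $X$ and has a stable set $S'$ with $|S'|+c_i\ge|I|$, obtained by replacing $S\cap U$ with new nodes that have no neighbor in $X$. This child has $D^0\subseteq N[A]$, so it is tracked.

Extend the frame to $A''=\operatorname{cl}(N[A]\cup N[R])$. The new tips lie outside $N[A]$, so they can be added to $S'$. Now use the child's fixed chart. We have $D\cup F(S')\subseteq A''$, and the first condition of (6) still holds.

All pins in $F(S')$ are omitted by $S'$. Thus (7) and (8) give $|F(S')|<2d^{10}h$. Restrict the frame to the closure of $D$, $F(S')$, and the centers in $S'$, and remove the discarded tips from $S'$. All three conditions of (6) now hold. ■

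We next show that a witness can omit a pin only by covering the neighborhood of that pin with nodes of $J$, apart from specified exceptions.

**Proposition 9** *Let $S$ be a witness, let $F=F(S)$, and let $Y\supseteq D\cup\operatorname{hull}(F)$ be small and closed. If $S$ omits a pin $x$, then every neighbor of $x$ outside $N[Y\setminus\{x\}]$ lies in $F$, and $x\in Y$. In particular, $F\cap P\subseteq Y$.*

**Proof.** Suppose that such a neighbor $u$ is not in $F$. Put $Y'=Y\cup\{x\}$, and extend the frame and witness so that $A\supseteq Y'$. Every node outside $Y'$ has at most four links to $Y'$. Define

$$I_0=(I\cap N[Y'])\setminus(N(u)\setminus\{x\}),\qquad Z=Y'\cup I_0\cup\{u\}.$$

Each center in $Y'$ has an own tip in $I_0$, because it has at most two common neighbors with $u$. Match each such center to an own tip in $I_0$, and match $u$ to $x$. This shows that $\alpha(G[Z])\le|I_0|$.

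Each center outside $Y'$ has an own tip outside $N[Y']$. Hence $S$ has at most $|I\setminus I_0|$ nodes outside $J\cup Y'\cup I_0$. The set $S_0=S\cap(J\cup Y'\cup I_0)$ therefore satisfies $|S_0|+c\ge|I_0|$. Moreover, $S_0\cup\{u\}$ is stable, since $u\notin F$ and the only neighbor of $u$ in $Y'\cup I_0$ is $x$.

A node outside $Z$ has fewer than $d/20$ neighbors in $F$ and at most four in $N[Z]\supseteq D$. Proposition 7 applies to $S_0\cup\{u\}$ and gives $|S_0|+1+c\le|I_0|$, a contradiction.

Finally, a node $x\notin Y$ has a neighbor outside $F\cup N[Y]$. By the first assertion, it cannot be an omitted pin. ■

## 5. Recovering the Input Graph

The remaining task is to show that far subproblems rarely survive. If one survived for many choices of $P$, the nodes of $J$ would have to imitate the nodes of $D$. Since $J$ is hardly larger than $D$, nearly all these imitations would be exact copies, and the chart could be improved.

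**Theorem 10** *A far subproblem with $|D|=m$ survives with probability less than $\exp(-\xi^{1/3}m)$.*

**Proof.** Note that $|J|\le(1+1/d)m$. Put $s=\lceil\xi^{1/3}m\rceil$, and suppose that the event $\mathcal B$ of survival has probability at least $e^{-s}$. For each outcome in $\mathcal B$, fix a witness $S$ and write $T=S\cap J$ and $F=F(S)$. By (6), $|F|\le2d^{11}m$. We construct a chart that misses only $o(m)$ nodes, contrary to the minimality of $|D|$.

*Step 1: Confining the witnesses.* We use a fingerprint argument in the manner of Kleitman and Winston [17]. Fix orders on $V$ and $J$, and put $w_0=2d^{11}\xi^{-1/3}$.

In phase 0, greedily record nodes $z\in T$ that add more than $w_0$ nodes to the union $F_0$ of the recorded sets $N_z$. At most $s$ nodes are recorded. Let $C_0$ be the union of all $N_z$ with $z\in J$ and $|N_z\setminus F_0|\le w_0$. Then $F\subseteq C_0$ and $|C_0|\le3w_0m$.

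Start with $K=\emptyset$. For $i=1,\dots,d$, phase $i$ proceeds as follows.

1. Put $Y_i=\operatorname{cl}(D\cup\operatorname{hull}(C_{i-1}))$.
2. Scan $T$ in order. While the current node $z$ has $|N_z\setminus(Y_i\cup K)|\ge w$, call the first $w$ nodes of this set a *piece*, record $(i,z)$, and add to $K$ all nodes within distance eight of the piece.
3. Let $C_i$ be the union of all $N_z$ with $z\in J$ and $|N_z\setminus(Y_i\cup K)|<w$.

Abort as soon as $s$ pieces have been chosen in total. Until then, $|K|\le d^{10}s\le m$ and $F\subseteq C_i$. By (2),

$$|C_i|\le|Y_i|+m+2wm\le|C_{i-1}|/2+3wm.$$

Thus all $Y_i$ are small. If the procedure finishes, then $|C_{d-1}|,|C_d|\le7wm$.

The record is a multiset of at most $2s$ symbols from an alphabet of size $(d+1)|J|$, and it determines all the sets constructed. There are at most $(2d\xi^{-1/3})^{2s}$ records. By Proposition 9, no piece contains a pin. For a fixed record these events are independent, because the pieces are at distance greater than eight. The probability of aborting is therefore at most

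$$(2d\xi^{-1/3})^{2s}\xi^s\le e^{-s}/2.$$

Consequently, one completed record is shared by an event $\mathcal B'\subseteq\mathcal B$ of probability at least $\exp(-\xi^{1/4}m)$. Fix this record.

*Step 2: Prescribing pins.* We fix a few marks by a device from [15]. Put $\beta=\xi^{1/8}$. Choose $X_0\subseteq V$ and an assignment $\sigma$ of marks on $X_0$ to maximize $e^{-\beta|X_0|}\Pr[\mathcal B'\mid\sigma]$. Comparison with $X_0=\emptyset$ gives $|X_0|\le\beta m$.

Suppose an event $\mathcal E$ depends only on at most $d^6$ marks, all outside $X_0$, and is disjoint from $\mathcal B'$. Conditioning on those marks and using maximality gives

$$\Pr[\mathcal B'\mid\sigma]\le(1-\Pr[\mathcal E])\,e^{\beta d^6}\Pr[\mathcal B'\mid\sigma].$$

Hence $\Pr[\mathcal E]\le\beta d^6<\exp(-\log^5d)$. Let $X_1$ be the set of nodes within distance four of $X_0$, so that $|X_1|=o(m)$. Every event from Proposition 6(3) whose sets $\pi$ and $M_j$ avoid $X_1$ must therefore meet $\mathcal B'$.

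Define

$$Y=\operatorname{cl}\big(Y_d\cup K\cup\operatorname{hull}(C_d)\cup X_1\big),\qquad B_z=N_z\setminus Y.$$

Then $|Y|=O(d^{0.02}m)$. For every outcome in $\mathcal B'$, Proposition 9 applies with this $Y$, and $|B_z|<w$ for all $z\in T$.

The *load* of a node $u$ is the sum of $1/|B_z|$ over all $z\in J$ with $u\in B_z$ and $|B_z|<w$. The total load is at most $2m$. A neighbor $u$ of $x\in Y$ is *good* if $u\notin N[Y\setminus\{x\}]$ and its load is at most $\log d/d$. A node $x\in Y$ is *regular* if $x\notin X_1$ and $x$ has at least $0.9d$ good neighbors.

By Proposition 4, only $O(|Y|/d)$ nodes $x\in Y$ have more than $d/20$ neighbors in $N[Y\setminus\{x\}]$. A neighbor of $x$ outside this set has no other neighbor in $Y$, and at most $2md/\log d$ nodes have load greater than $\log d/d$. Thus at most $O(|Y|/d)+40m/\log d+|X_1|=o(m)$ nodes of $Y$ are not regular.

We will use the following statement twice.

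$(*)$ *Let $\pi$ be a stable set of at most two nodes, each regular or outside $Y$. Choose a good neighbor $u_x$ for each $x\in\pi\cap Y$. Some outcome in $\mathcal B'$ has $\pi\subseteq P$ and satisfies $|B_z\cap N[\pi]|>0.9|B_z|$ for every $z\in T$ such that $B_z$ contains a chosen $u_x$.*

To prove it, consider all $z\in J$ such that $|B_z|<w$, the set $B_z$ contains a chosen $u_x$, and $|B_z\setminus N[\pi]|\ge0.1|B_z|$. By the load bound, the sets $B_z\setminus N[\pi]$ satisfy the hypothesis of Proposition 6(3). Some outcome in $\mathcal B'$ therefore has $\pi\subseteq P$ and a pin in each of these sets. Since $F\cap P\subseteq Y$, none of these nodes $z$ is in $T$.

*Step 3: Finding representatives.* For $z\in J$ with $|B_z|\ge d/\log d$, say that $x\in V$ *shares* $z$ if $|B_z\cap N[x]|>0.45|B_z|$, and *owns* $z$ if $|B_z\cap N[x]|>0.9|B_z|$. Distinct closed neighborhoods meet in at most four nodes. Hence at most two nodes share $z$, and a node that owns $z$ is the only one that shares it.

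Let $v\in D$ be regular and let $u$ be a good neighbor of $v$. Apply $(*)$ to $\pi=\{v\}$. The pin $v$ is omitted because it has no copy, so Proposition 9 gives $z\in T$ with $u\in B_z$. The load bound gives $|B_z|\ge d/\log d$, and hence $v$ owns $z$.

Thus $m-o(m)$ nodes of $D$ each own a node of $J$. Since $|J|\le m+o(m)$, the set $D_1$ of regular nodes of $D$ that own exactly one has size $m-o(m)$. For $v\in D_1$, denote this node by $r(v)$. The preceding paragraph shows that $r(v)$ is adjacent to every good neighbor of $v$. Call the other $o(m)$ nodes of $J$ *spare*.

Let $D'$ consist of $D\setminus D_1$, the nonregular nodes of $Y$, and all nodes that share a spare node. Then $|D'|=o(m)$. Setting $r(x)=x$ for $x\notin D\cup D'$ gives an injection $r:V\setminus D'\to V(H)$.

We claim that $r$ maps nonadjacent nodes $x,y\notin D'$ to nonadjacent nodes. If $x\in Y$, choose a good neighbor $u_x$, with $u_x\notin B_{r(y)}$ when $y\in D$. This is possible because $B_{r(y)}$ contains at most $(d+1)/9+4$ neighbors of $x$. Choose $u_y$ symmetrically, and take an outcome given by $(*)$ for $\pi=\{x,y\}$.

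If $S$ contains $x$, then $x\notin D$ and $r(x)\in S$. Otherwise Proposition 9 gives $x\in Y$ and $u_x\in B_z$ for some $z\in T$. By $(*)$, either $x$ or $y$ shares $z$, so $z$ is not spare. Thus $z=r(v)$ for some $v\in D_1$, and $v\in\{x,y\}$. The choice of $u_x$ excludes $v=y$, so again $r(x)\in S$. By symmetry $r(y)\in S$, which proves the claim.

*Step 4: Recovering the edges.* First we show that $c\ge-o(m)$. Take any witness $S$ and its frame, and put $Q_0=\{x\notin D':r(x)\in S\}\subseteq W$. Only $o(m)$ nodes of $H$ lie outside the image of $r$, so $|S|\le|Q_0|+o(m)$.

A center $a\in Q_0\cap D$ has an own tip that is a good neighbor, since $k>0.1d$. That tip is adjacent to $r(a)$ and so is not in $Q_0$. A center in $Q_0\setminus D$ also has an own tip outside $Q_0$, unless all its own tips lie in $D$. There are at most $m/k$ such exceptions. Hence $|Q_0|\le|I|+m/k$, and (6) gives $c\ge-o(m)$.

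Let $M$ be a maximal matching among the edges of $G-D'$ that $r$ does not map to edges. Each such edge meets $D$, so $|M|\le m$. The ends of any $t$ edges of $M$ span at most $1.02t$ other edges. The graph on $M$ in which two members are adjacent when an edge of $G$ joins them is therefore 3-colorable. Thus $M$ contains an induced matching $M'$ with $|M'|\ge|M|/3$.

Let $Q$ be the set of ends of $M'$. By Step 3, the set $r(Q)$ is stable in $H$ and $F(r(Q))\subseteq N[Q]\cup D'$. Put

$$Y^*=\operatorname{hull}(D\cup D'\cup Q),\qquad Z=Q\cup Y^*.$$

For $y\notin Z$, every neighbor of $y$ in $D\cup D'\cup N[Z]$ is a link to $D\cup D'\cup Q$ or to $Y^*$. There are at most $d/20+2$ such neighbors. Proposition 7 therefore applies to $r(Q)$ and yields

$$2|M'|+c\le\alpha(G[Z])\le|M'|+|Y^*|.$$

By (2), $|Y^*|=O(m/d)$. It follows that $|M|=o(m)$.

After $D'$ and the ends of $M$ are removed, $r$ preserves both edges and nonedges. It is a chart that misses only $o(m)$ nodes, which is the required contradiction. ■

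**Proof of Theorem 1.** Whether a tracked subproblem survives depends only on $P$, the isomorphism class of $H$, and $c$. By (4) and (7), at most $4n$ values of $c$ permit survival. By Theorem 10 and the choice $\varepsilon=\xi^{1/3}\gamma$, the probability that some far subproblem survives is at most

$$4n\,2^{\varepsilon n}e^{-\varepsilon n},$$

which tends to zero. We may therefore choose the marks so that no far subproblem survives and the conclusion of Proposition 8 holds.

Starting at the root, repeatedly pass to a surviving tracked child. Every subproblem reached is near, so the process ends at a surviving near leaf. This leaf has $|D|\le\gamma n$, and (4) and (7) give $c\ge-|J|\ge-2\gamma n$. ■
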